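# A Short Achievability Proof for Differentially Private Secure Multiplication with Erasures and Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Cadambe studied the multiplication of two independent real inputs with second moments at most $\eta$ on $\mathsf N\ge \mathsf T+\mathsf E+2\mathsf A+1$ nodes, of which $\mathsf T$ may collude, $\mathsf E$ may be erased and $\mathsf A$ may be adversarial. They showed that $\epsilon$-differential privacy is compatible with a mean square error arbitrarily close to $\eta^2\sigma^4/(\eta+\sigma^2)^2$, where $\sigma^2$ is the least variance of $\epsilon$-private additive noise. We give a short proof of this theorem and of its signal-to-noise form, using a modified coding scheme. Privacy follows from one exact identity, the estimate is one divided difference, and adversaries are handled by taking a minimum of maxima. The error bound holds even when the erasures and errors are chosen with knowledge of all inputs and noise.

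## I. Introduction

Shamir's secret sharing [5] lets $2\mathsf T+1$ nodes multiply two inputs while hiding them from any $\mathsf T$ nodes. Cadambe, Devulapalli, Jeong and Calmon [2] showed that $\mathsf T+1$ nodes suffice over the reals if one accepts differential privacy (DP) and an approximate product. Hu and Cadambe [1] obtained the same privacy-accuracy trade-off in the presence of $\mathsf E$ erasures and $\mathsf A$ adversaries, using $\mathsf E+2\mathsf A$ more nodes.

The scheme of [1] has three noise layers, two of which vanish at coupled rates. Its analysis inverts the encoding matrix of each coalition, expands nearly singular covariance determinants, and bounds the perturbation of a Berlekamp–Welch linear system. We replace these steps with three observations. Below, $U$ and $V$ are private estimates of the inputs $A$ and $B$.

- **Privacy.** We mask every non-leading coefficient of the encoding polynomial, including the constant term. A coalition's shares of $A$ are then an exact function of $U$ and $\mathsf T$ very noisy observations of $A$.
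- **Accuracy.** We take leading coefficients proportional to $A-U/2$ and $B-V/2$. One divided difference of the outputs then gives $AB-(A-U)(B-V)$, up to a small remainder.
- **Security.** A minimum of maxima of these divided differences always lies between two uncorrupted ones. The errors never have to be located.

*Related works:* The idea of adding a small secret-sharing layer to a common private value, and discarding second-order terms, is from [2]. Its polynomial form is from [1], and our encoder is a variant of that one. The closest simplification we know is [3, Section III-A], where Hu and Cadambe avoid determinants by writing the error as a product of two estimation residuals. We use that idea, whose algebra also underlies Beaver's multiplication [6]. The scheme of [3] keeps the three layers and the coupled rates, and its model has no adversaries.

Absorbing a secret into the mask, through a polynomial that vanishes on the coalition, is the usual argument for Shamir's scheme. The Laplace calculation is from [7]. Nested subsets of the sizes used by our decoder appear in secure state estimation [8], where one selects a set whose estimates are most consistent. Our contribution is the modified encoder and decoder and the short analysis they allow. Beyond elementary linear algebra and probability, the proof uses only the staircase density of [4], which supplies the constant in Theorem 2.

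*Notations:* We write $[a]=\{1,\dots,a\}$, and $\|X\|=(\mathbb E[X^2])^{1/2}$ for a random variable $X$. For a polynomial $q$, the norms $\|q\|_1$ and $\|q\|_2$ are those of its coefficient vector. System parameters are set in sans-serif type.

## II. System Model and Main Results

In this section, we recall the model of [1] and state the two theorems.

### A. System Model

The inputs $A,B\in\mathbb R$ are independent, with $\mathbb E[A^2],\mathbb E[B^2]\le\eta$. We assume $\eta>0$, since otherwise $A=B=0$. Node $i\in[\mathsf N]$ stores

$$\tilde A_i=a_iA+\tilde R_i,\qquad \tilde B_i=b_iB+\tilde S_i \tag{1}$$

and outputs $\tilde C_i=\tilde A_i\tilde B_i$. Here $a_i,b_i$ are constants. The noise vectors $(\tilde R_i)$ and $(\tilde S_i)$ have zero mean and are independent of each other and of $(A,B)$.

A word $\mathbf y$ is *admissible* if it is obtained from $\tilde{\mathbf C}=(\tilde C_i)$ by erasing at most $\mathsf E$ entries and changing at most $\mathsf A$ others arbitrarily. A coding scheme $\mathcal C$ consists of the constants, the noise distributions and a decoder $d$.

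**Definition 1 (Mean square error).** With the supremum taken over admissible words,

$$\mathtt{MSE}(\mathcal C)=\mathbb E\Big[\sup_{\mathbf y}\,(d(\mathbf y)-AB)^2\Big]. \tag{2}$$

A bound on (2) expresses both $\mathsf E$-node resiliency and $\mathsf A$-node security. Our bounds are uniform over the permitted input distributions.

**Definition 2 ($\mathsf T$-node $\epsilon$-DP).** A scheme is $\mathsf T$-node $\epsilon$-DP if, for every $\mathcal T\subseteq[\mathsf N]$ of size $\mathsf T$, every Borel set $\mathcal B$, and all reals $A_0,A_1$ with $|A_0-A_1|\le1$,

$$\mathbb P\big((a_iA_0+\tilde R_i)_{i\in\mathcal T}\in\mathcal B\big)\le e^\epsilon\,\mathbb P\big((a_iA_1+\tilde R_i)_{i\in\mathcal T}\in\mathcal B\big),$$

and the same holds for the shares of $B$.

**Definition 3 (Signal-to-noise ratios).** Let $\mathbf Y=\mathbf cX+\mathbf Z$, where $\mathbb E[X^2]=v$, $\mathbb E[X\mathbf Z]=\mathbf 0$ and $\mathbb E[\mathbf Z\mathbf Z^\top]=\mathbf K$. Put $\mathbf K_1=\mathbf K+v\mathbf c\mathbf c^\top$. The signal-to-noise ratio (SNR) of $\mathbf Y$ for $X$ is

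$$\mathtt{SNR}=\frac{\det\mathbf K_1}{\det\mathbf K}-1. \tag{3}$$

The privacy SNR, $\mathtt{SNR}_p$, is the largest SNR of $\mathsf T$ shares of an input for that input. The accuracy SNR, $\mathtt{SNR}_a$, is the SNR of $\tilde{\mathbf C}$ for $AB$. As in [2], both are evaluated at zero-mean inputs of variance $\eta$.

For invertible $\mathbf K$,

$$\mathtt{SNR}=v\,\mathbf c^\top\mathbf K^{-1}\mathbf c,\qquad \min_{\mathbf w}\|X-\mathbf w^\top\mathbf Y\|^2=\frac{v}{1+\mathtt{SNR}}. \tag{4}$$

The first identity is the determinant formula for a rank-one update. For the second, the normal equations give the minimum $v(1-v\mathbf c^\top\mathbf K_1^{-1}\mathbf c)$, which equals $v\det\mathbf K/\det\mathbf K_1$ by the same formula. For singular $\mathbf K$, where (3) is undefined, the second identity defines $\mathtt{SNR}\in[0,\infty]$. In both cases it shows that applying a linear map to $\mathbf Y$ cannot increase the SNR.

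### B. Main Results

In both theorems, $\mathsf T,\mathsf E,\mathsf A$ are non-negative integers.

**Theorem 1.** Let $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. For all $\rho,\delta>0$, there is a scheme $\mathcal C$ that is $\mathsf T$-node $\epsilon$-DP for some finite $\epsilon$ and satisfies

$$\mathtt{SNR}_p\le\rho,\qquad \mathtt{SNR}_a\ge\rho^2+2\rho-\delta,\qquad \mathtt{MSE}(\mathcal C)\le\frac{\eta^2}{(1+\rho)^2}+\delta. \tag{5}$$

In particular, $\mathtt{SNR}_a\ge\mathtt{SNR}_p^2+2\,\mathtt{SNR}_p-\delta$. The bound on $\mathtt{SNR}_a$ also holds for any $\mathsf T+1$ of the outputs $\tilde C_i$.

Call a probability density $p$ on $\mathbb R$ *$\epsilon$-private* if

$$p(z)\le e^\epsilon p(z')\quad\text{whenever }|z-z'|\le1. \tag{6}$$

Geng and Viswanath [4] give, for each $\epsilon>0$, a symmetric $\epsilon$-private density, the optimal staircase density, with variance

$$\sigma^*(\epsilon)^2=\frac{2^{-2/3}e^{-2\epsilon/3}(1+e^{-\epsilon})^{2/3}+e^{-\epsilon}}{(1-e^{-\epsilon})^2}. \tag{7}$$

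They also show that this variance is the least possible, which we do not need.

**Theorem 2.** Let $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. For all $\epsilon,\delta>0$, there is a $\mathsf T$-node $\epsilon$-DP scheme $\mathcal C$ with

$$\mathtt{MSE}(\mathcal C)\le\frac{\eta^2\sigma^*(\epsilon)^4}{(\eta+\sigma^*(\epsilon)^2)^2}+\delta. \tag{8}$$

The two theorems are proved together in Sections III–V.

*Remark 1:* These are the SNR and DP forms of the result of [1]. One version of [1] requires $a_i=b_i=1$. Our schemes have $a_i=b_i>0$, so we may divide the shares of node $i$ by $a_i$ and let the decoder multiply $y_i$ by $a_i^2$. This changes none of the quantities above.

*Remark 2:* The expression printed for $\sigma^*(\epsilon)^2$ in [1] has $2^{2/3}(1+e^{-2\epsilon/3})$ in place of $2^{-2/3}(1+e^{-\epsilon})^{2/3}$, and so exceeds (7). The right side of (8) increases with $\sigma^*$, so Theorem 2 also gives the bound with that expression.

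## III. Proposed Coding Schemes

In this section, we give an example and then the general scheme. If $\mathsf T=0$, every node may store $A$ and $B$, and the median of $2\mathsf A+1$ received values is exactly $AB$. Then $\mathtt{SNR}_p=0$ and $\mathtt{SNR}_a=\infty$, and both theorems hold. From now on $\mathsf T\ge1$.

### A. Illustrative Example

Let $\mathsf N=5$ and $\mathsf T=2$. Node $i$ stores

$$\tilde A_i=U+h\big((A-U/2)\,i^2+\phi_1i+\phi_0\big),$$

where $U$ is a private estimate of $A$, the masks $\phi_0,\phi_1$ are large, and $h$ is small. The share $\tilde B_i$ is formed likewise from an estimate $V$ of $B$.

On nodes 1 and 2 we have $i^2=3i-2$. Whatever $h$ is, their shares of $A$ are therefore determined by $U$, $\phi_1+3A$ and $\phi_0-2A$. The last two reveal almost nothing. On the other hand, three outputs give

$$\frac{\tilde C_1-2\tilde C_2+\tilde C_3}{2h}\;\longrightarrow\; AB-(A-U)(B-V)\qquad\text{as }h\to0.$$

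### B. General Schemes

Fix $\gamma>0$ and a zero-mean density $p$ of finite variance $\sigma^2$. Both are chosen in Section V. Set

$$\lambda=\frac{\eta}{\eta+\sigma^2},\qquad L=\frac{(\mathsf N+1)^{\mathsf T}}{\gamma},\qquad M=\mathsf N^{2\mathsf T}(\eta+\sigma^2+2\mathsf TL^2),\qquad h=\frac{\gamma}{\mathsf NM}. \tag{9}$$

Let $R$ and $S$ have density $p$. Let $\phi$ and $\psi$ be polynomials of degree less than $\mathsf T$ whose coefficients have the Laplace density $e^{-|z|/L}/(2L)$, of variance $2L^2$. These $2\mathsf T+2$ variables are independent of each other and of the inputs. Define

$$\begin{aligned}U&=\lambda(A+R), & f(x)&=(A-U/2)\,x^{\mathsf T}+\phi(x),\\ V&=\lambda(B+S), & g(x)&=(B-V/2)\,x^{\mathsf T}+\psi(x).\end{aligned} \tag{10}$$

Node $i$ stores

$$\tilde A_i=U+hf(i),\qquad \tilde B_i=V+hg(i). \tag{11}$$

This has the form (1), with $a_i=b_i=\lambda+h(1-\lambda/2)\,i^{\mathsf T}>0$.

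*1) Privacy Analysis:* By symmetry we consider only $A$. For a coalition $\mathcal T$ of size $\mathsf T$, put

$$q(x)=x^{\mathsf T}-\prod_{i\in\mathcal T}(x-i).$$

Then $\deg q<\mathsf T$ and $\|q\|_1\le\prod_{i\in\mathcal T}(1+i)\le\gamma L$. Since $q(i)=i^{\mathsf T}$ on $\mathcal T$,

$$\tilde A_i=\lambda\big(1-hi^{\mathsf T}/2\big)(A+R)+h\,(Aq+\phi)(i)\qquad(i\in\mathcal T). \tag{12}$$

So the coalition's shares are a fixed linear function of

$$\mathbf Y=\big(A+R,\;\; q_0A+\phi_0,\;\dots,\;q_{\mathsf T-1}A+\phi_{\mathsf T-1}\big), \tag{13}$$

where $q_j$ and $\phi_j$ are the coefficients of $q$ and $\phi$. The noise terms in (13) are independent, so (4) gives

$$\mathtt{SNR}_p\le\frac{\eta}{\sigma^2}+\max_{\mathcal T}\frac{\eta\|q\|_2^2}{2L^2}\le\frac{\eta}{\sigma^2}+\frac{\eta\gamma^2}{2}. \tag{14}$$

*2) Accuracy Analysis:* For $\mathcal S\subseteq[\mathsf N]$ of size $\mathsf T+1$, define the linear estimate

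$$d_{\mathcal S}(\mathbf y)=\frac1h\sum_{i\in\mathcal S}\frac{y_i}{\prod_{j\in\mathcal S\setminus\{i\}}(i-j)}. \tag{15}$$

By Lagrange interpolation, the sum maps the values of a polynomial of degree at most $\mathsf T$ to its coefficient of $x^{\mathsf T}$. Multiplying the shares gives

$$\tilde C_i=P(i)+h^2f(i)g(i),\qquad P=UV+h(Ug+Vf). \tag{16}$$

The polynomial $P$ has degree at most $\mathsf T$. Since $\mathsf T\ge1$, its coefficient of $x^{\mathsf T}$ is $h$ times

$$U(B-V/2)+V(A-U/2)=AB-(A-U)(B-V). \tag{17}$$

The products in (15) are nonzero integers. Hence, with $W=\sum_{i=1}^{\mathsf N}|f(i)g(i)|$, every $\mathcal S$ satisfies

$$|d_{\mathcal S}(\tilde{\mathbf C})-AB|\le\Gamma,\qquad\text{where }\Gamma=|(A-U)(B-V)|+hW. \tag{18}$$

The noise variables are independent with zero mean, so

$$\|A-U\|^2\le(1-\lambda)^2\eta+\lambda^2\sigma^2=\frac{\eta\sigma^2}{\eta+\sigma^2},\qquad \|f(i)\|^2\le M.$$

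The same bounds hold for $B-V$ and $g(i)$. As $(A,U,f)$ is independent of $(B,V,g)$, the norm of each product in $\Gamma$ is the product of the norms. The triangle inequality gives

$$\|\Gamma\|\le\frac{\eta\sigma^2}{\eta+\sigma^2}+h\mathsf NM=\frac{\eta\sigma^2}{\eta+\sigma^2}+\gamma. \tag{19}$$

## IV. Error Correction Methods

In this section, we show that the bound (18) survives erasures and errors unchanged.

Let $\mathcal D$ consist of the first $\mathsf T+2\mathsf A+1$ unerased nodes. These exist because $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. The decoder outputs

$$d(\mathbf y)=\min_{\substack{\mathcal G\subseteq\mathcal D\\|\mathcal G|=\mathsf T+\mathsf A+1}}\;\;\max_{\substack{\mathcal S\subseteq\mathcal G\\|\mathcal S|=\mathsf T+1}}d_{\mathcal S}(\mathbf y). \tag{20}$$

As in [1], it selects some nodes and applies a linear map that depends only on the selection. For $\mathsf A=0$ it is the linear map $d_{\mathcal D}$.

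**Lemma 1.** Every admissible $\mathbf y$ satisfies $|d(\mathbf y)-AB|\le\Gamma$.

*Proof:* At most $\mathsf A$ entries in $\mathcal D$ are changed. So some $\mathcal G$ contains no changed entry, and (18) gives $d(\mathbf y)\le AB+\Gamma$. Also, every $\mathcal G$ contains some $\mathcal S$ with no changed entry, and (18) gives $d(\mathbf y)\ge AB-\Gamma$. ∎

For each erasure pattern $d$ is continuous, so the supremum in (2) is measurable. Lemma 1 and (19) yield

$$\mathtt{MSE}(\mathcal C)\le\Big(\frac{\eta\sigma^2}{\eta+\sigma^2}+\gamma\Big)^2. \tag{21}$$

## V. Differential Privacy Analysis

In this section, we bound the DP parameter and then choose $p$ and $\gamma$.

**Lemma 2.** If $p$ is $\epsilon_0$-private, the scheme is $\mathsf T$-node $(\epsilon_0+\gamma)$-DP.

*Proof:* For a fixed value of $A$, the vector $\mathbf Y$ in (13) has density

$$p(u-A)\prod_{j=0}^{\mathsf T-1}\frac{e^{-|z_j-q_jA|/L}}{2L}.$$

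Changing $A$ by at most 1 multiplies this by at most $e^{\epsilon_0+\|q\|_1/L}\le e^{\epsilon_0+\gamma}$. By (12), the coalition's shares are a fixed function of $\mathbf Y$. Integrating over the preimage of $\mathcal B$ gives the inequality of Definition 2. The argument for $B$ is the same. ∎

*Proof of Theorem 1:* Take $\gamma$ with $\eta\gamma^2/2<\rho$. Let $p$ be the Laplace density whose variance satisfies $\eta/\sigma^2=\rho-\eta\gamma^2/2$. It is $(\sqrt2/\sigma)$-private, so Lemma 2 gives a finite DP parameter, and (14) gives $\mathtt{SNR}_p\le\rho$.

As $\gamma\to0$, the right side of (19) tends to $\eta/(1+\rho)$. Each $d_{\mathcal S}$ is linear, so (4) and (18) give $1+\mathtt{SNR}_a\ge\eta^2/\|\Gamma\|^2$, even when only the outputs in $\mathcal S$ are used. Together with (21), this proves (5) for small $\gamma$. ∎

*Proof of Theorem 2:* Take $\gamma<\epsilon$, and let $p$ be the staircase density with parameter $\epsilon-\gamma$. By Lemma 2 the scheme is $\mathsf T$-node $\epsilon$-DP. The bound (21) holds with $\sigma=\sigma^*(\epsilon-\gamma)$. Since (7) is continuous, this proves (8) for small $\gamma$. ∎

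The proofs are now complete. The next two remarks are supplements.

*Remark 3 (Prescribing the privacy SNR):* For $\mathsf T\ge1$, Theorem 1 also holds with $\mathtt{SNR}_p=\rho$. Any $\mathsf T$ values $\phi(i)$ have an invertible covariance matrix, and $a_i>0$. So (4) shows that $\mathtt{SNR}_p>0$, and that multiplying $R,S,\phi,\psi$ by $t$, with $\lambda$ and $h$ fixed, divides $\mathtt{SNR}_p$ by $t^2$. Take $t=(\mathtt{SNR}_p/\rho)^{1/2}\le1$. No variance increases, so (19) still holds. All the noise remains Laplace, so the DP parameter stays finite.

*Remark 4 (Decoding without enumeration):* Rule (20) can involve exponentially many subsets. The theorems make no claim about running time, but the enumeration can be avoided by solving the Berlekamp–Welch equations [9] by linearized least squares, as in rational fitting [10].

Choose polynomials $\Lambda,Q$ with $\deg\Lambda\le\mathsf A$, $\|\Lambda\|_2=1$ and $\deg Q\le\mathsf T+\mathsf A$ that minimize $\sum_{i\in\mathcal D}(y_i\Lambda(i)-Q(i))^2$. Then choose $\hat P$ of degree at most $\mathsf T$ that minimizes $\|\hat P\Lambda-Q\|_2$, and output its coefficient of $x^{\mathsf T}$ divided by $h$. This needs only linear least squares and one symmetric eigenvector computation, in dimension at most $\mathsf N$.

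To bound the error, put $\nu=h^2W$, and let the constants in $O(\cdot)$ depend only on $\mathsf N$.

1. Let $\Lambda_0$ be the product of $x-i$ over the changed positions in $\mathcal D$, scaled to unit norm. By (16), the pair $(\Lambda_0,P\Lambda_0)$ has all residuals $O(\nu)$. Hence so does the minimizer $(\Lambda,Q)$.
2. It follows that $P\Lambda-Q$ is $O(\nu)$ at the unchanged positions, of which there are at least $\mathsf T+\mathsf A+1$. Interpolation gives $\|P\Lambda-Q\|_2=O(\nu)$.
3. By the choice of $\hat P$, we have $\|(\hat P-P)\Lambda\|_2\le2\|P\Lambda-Q\|_2=O(\nu)$.
4. Products of two unit-norm polynomials of degree at most $\mathsf N$ are nonzero, so by compactness their norms are bounded away from zero. Thus $\|\hat P-P\|_2=O(\nu)$.

The output is therefore within $O(hW)$ of (17) for every admissible word. So (21) holds with $O(\gamma)$ in place of $\gamma$, and both theorems follow as before.

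## VI. Conclusion

We have reproved the achievability theorems of Hu and Cadambe for all $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. The argument rests on the identities (12) and (17) and the counting in Lemma 1. Like the theorems themselves, it assumes exact real arithmetic, and we make no claim about numerical stability.

## References

[1] H. Hu and V. R. Cadambe, "Differentially private secure multiplication with erasures and adversaries," arXiv:2504.21178, 2025.

[2] V. R. Cadambe, A. Devulapalli, H. Jeong, and F. P. Calmon, "Differentially private secure multiplication: Hiding information in the rubble of noise," arXiv:2309.16105, 2023.

[3] H. Hu and V. R. Cadambe, "Differentially private secure multiplication: Beyond two multiplicands," arXiv:2603.08944, 2026.

[4] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Transactions on Information Theory*, vol. 62, no. 2, pp. 925–951, 2016. See also arXiv:1212.1186, Sections III and IV.

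[5] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, no. 11, pp. 612–613, 1979.

[6] D. Beaver, "Efficient multiparty protocols using circuit randomization," in *Advances in Cryptology (CRYPTO '91)*, pp. 420–432.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conference*, 2006, pp. 265–284.

[8] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," in *American Control Conference*, 2015.

[9] L. R. Welch and E. R. Berlekamp, "Error correction for algebraic block codes," U.S. Patent 4,633,470, 1986.

[10] P. Gonnet, R. Pachón, and L. N. Trefethen, "Robust rational interpolation and least-squares," *Electronic Transactions on Numerical Analysis*, vol. 38, pp. 146–167, 2011.
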